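# Expressive Capacity of Quantum Systems under Arbitrary Readout: Tight Limits from the Eigentask Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu *et al.* computed the expressive capacity $C_T$ of a quantum system sampled with $S$ shots, for a fixed measurement and a linear estimator. We remove both restrictions. For every $S$ and every prescribed lower bound on the noise-to-signal spectrum, we determine up to universal constants how many independent classification tasks can be learned, and how much information can be extracted, with adaptive measurements and arbitrary post-processing. The same formula holds for entangled measurements on all $S$ copies when the single-shot capacity is at least two, and up to a logarithm otherwise. In particular, for $C_T\le S$ no readout learns more than $O(\sqrt{SC_T})$ independent tasks, and this order is attained, whereas linear readouts learn at most $C_T$. For single-copy measurements we also find the exact asymptotic constant, $0.8047\ldots$, in the information bound.

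## I. Introduction

A quantum learning device prepares an input-dependent state $\rho(u)$ a finite number of times, and every prediction must be made from these $S$ copies. Building on Ref. [1], Hu *et al.* [2] quantified the resulting limitation. If each copy is measured with the same positive operator-valued measure (POVM) and the outcome frequencies are combined linearly, the total Expressive Capacity (EC) is

$$C_T=\sum_{k\ge0}\frac1{1+\beta_k^2/S},\tag{1}$$

where $\beta_k^2$ are the noise-to-signal (NSR) eigenvalues of the system's eigentasks. A closely related formula appears in Ref. [3]. Nonlinear post-processing is treated in Ref. [2] only through an approximate Taylor expansion.

Subsequent work has optimized the measured observables [4, 5] and bounded the capacity of temporal processors [5, 6], still with linear estimators. Information bounds that allow any estimator use other data about the system: the Fisher information of a smooth parameterization [7, 8], or divergences and covering numbers of the whole family of output distributions [9, 10]. For a single shot, the numbers $1/(1+\beta_k^2)$ are the principal inertia components of the input and the outcome [11]. To our knowledge, it has remained open what this spectrum implies for a general $S$-shot readout.

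In this article we answer that question with matching upper and lower bounds. They require no smoothness and do not depend on the dimension of the input or of the Hilbert space. We find that the spectrum does limit every readout, but at an effective number of shots between $S$ and $S^2$, which is fixed by a self-consistent equation.

## II. Theoretical Analysis

### A. Quantum Sampling Noise and Eigentasks

Symbols are collected in Appendix A. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and information is measured in nats.

An *encoding* is a random input $u$ together with states $\rho=\rho(u)$ on a finite-dimensional Hilbert space, which we restrict to the support of $\bar\rho=\mathbb E\rho$. On Hermitian operators, define the positive semidefinite forms

$$G(A,B)=\mathbb E[\operatorname{Tr}\rho A\,\operatorname{Tr}\rho B],\qquad V(A,B)=\operatorname{Re}\operatorname{Tr}\bar\rho AB-G(A,B).\tag{2}$$

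Choose a basis $O_0=\mathbb 1,O_1,\ldots$ that is orthonormal for $G+V$ and diagonalizes $G$. Write $G(O_k,O_k)=\alpha_k=1/(1+\beta_k^2)$, with $1=\alpha_0\ge\alpha_1\ge\cdots$. For $\alpha_k>0$, the eigentasks $y^{(k)}=\operatorname{Tr}\rho O_k/\sqrt{\alpha_k}$ are orthonormal functions of $u$.

Let $C_{\rm lin}[f]$ be one minus the least mean squared error with which a normalized target $f$ is approximated by a linear combination of outcome frequencies. Appendix B shows that

$$\max_{\rm POVM}C_{\rm lin}[f]=\sum_k\frac{\mathbb E[fy^{(k)}]^2}{1+\beta_k^2/S}.\tag{3}$$

For $S=1$ this is Personick's optimal estimator [12]. Summing Eq. (3) over a basis of targets gives Eq. (1).

A device with a fixed POVM and outcome probabilities $x_y(u)$ is the special case $\rho=\operatorname{diag}(x_y)$. The finite $\beta_k^2$ are then exactly those of Ref. [2]. Everything below therefore applies both to that measured spectrum and to the measurement-independent one.

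### B. Expressive Capacity under Arbitrary Readout

A *collective* readout is any POVM on $\rho^{\otimes S}$. A *single-copy* readout measures the copies one at a time, with POVMs that may depend on earlier outcomes. Outcome sets are finite but of any size. If $Y$ is the complete record, allowing every estimator $h$ gives

$$C_Y[f]=1-\min_h\frac{\mathbb E(f-h(Y))^2}{\mathbb Ef^2}=\frac{\mathbb E\big[\mathbb E[f|Y]^2\big]}{\mathbb Ef^2}.\tag{4}$$

The *binary-task capacity* $C_B$ is the supremum of $\sum_jC_Y[f_j]$ over families of mutually independent, unbiased, $\pm1$-valued functions of $u$. Equation (13) below explains this choice of tasks. By Eq. (3), linear estimators achieve at most $C_T-1$ on such a family. In general,

$$C_B\le2I(u;Y),\tag{5}$$

where $I$ denotes mutual information (Appendix B).

Now fix $0\le\beta_1^2\le\cdots\le\beta_r^2<\infty$. Let $\mathcal E(\beta)$ be the class of encodings whose $k$th NSR eigenvalue is at least $\beta_k^2$ for $1\le k\le r$, and which have no further finite eigenvalues. Every encoding belongs to the class of its own spectrum. Define

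$$\mathcal C(t)=\sum_{k=1}^r\frac1{1+\beta_k^2/t},\qquad C=\mathcal C(S),\qquad\kappa=\min\{1,\mathcal C(1)\}.\tag{6}$$

Thus $C=C_T-1$ is the linear capacity without the constant task. When $C\le S$, the *effective shot number* $S_*\in[S,S^2]$ is the unique solution of

$$S_*\,\mathcal C(S_*)=\kappa S^2.\tag{7}$$

Finally, set

$$\Psi=\begin{cases}\displaystyle\sum_{k=1}^r\ln\left(1+\min\left\{\frac{S_*}{1+\beta_k^2},\frac{S_*^2}{S^2}\right\}\right),&C\le S,\\[3mm]S\ln(1+C/S),&C>S.\end{cases}\tag{8}$$

**Main result.** *For every spectrum $\beta$ and every integer $S\ge1$,*

$$\boxed{\ \sup C_B\ \asymp\ \sup I(u;Y)\ \asymp\ \Psi,\ }\tag{9}$$

*where the suprema run over $\mathcal E(\beta)$ and all single-copy readouts. Diagonal encodings measured in a fixed basis attain this order. If $\mathcal C(1)\ge1$, Eq. (9) also holds over all collective readouts. If $\mathcal C(1)<1$, every collective readout satisfies*

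$$I(u;Y)\lesssim\Psi+C\ln(2S/C),\tag{10}$$

*and the second term cannot be omitted.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D. Those appendices also treat the case where only the number $C$ is known. Every encoding with $C_T-1\le C$ and every collective readout satisfy

$$C_B\le2I(u;Y)\lesssim S\ln\left(1+\sqrt{C/S}\right).\tag{11}$$

This order is attained by $C_B$ for all $S\ge1$ and $C\ge2$. Over the same encodings and single-copy readouts, as $C\to\infty$ and $C/S\to0$,

$$\sup I(u;Y)=(c_*+o(1))\sqrt{SC},\qquad c_*=\max_{x>0}\frac{\ln(1+x)}{\sqrt x}=0.8047\ldots\tag{12}$$

One could instead sum Eq. (4) over a complete orthonormal basis $\{f_\ell\}$. Appendix E settles this version too. For $S,r\ge2$, over $\mathcal E(\beta)$ and either class of readouts,

$$\ln\sup\sum_\ell C_Y[f_\ell]\asymp\ln\binom{S+r}{r},\tag{13}$$

whatever the values of $\beta_k^2$. The complete sum gives full weight to functions supported on arbitrarily rare inputs, so the size of the noise drops out. Unbiased binary tasks exclude this effect.

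### C. Quantum 2-designs and Other Spectra

The table evaluates Eq. (8) in three cases. The first is the measured spectrum of a $K$-dimensional 2-design, and the second models the exponential growth reported for ideal circuits in Ref. [2]. In the last two rows $r\ge S$ and $S$ is large, and constants may depend on $a$.

| Spectrum | Linear capacity $C$ | Limit $\Psi$ for any readout |
|---|---|---|
| $\beta_k^2=K$, $r=K-1$ | $\asymp\min\{S,K\}$ | $\asymp K\ln(1+S/K)$ |
| $\beta_k^2=e^{ak}$, $a>0$ | $\asymp\ln S$ | $\asymp\ln^2S$ |
| $\beta_k^2=k^a$, $a>1$ | $\asymp S^{1/a}$ | $\asymp S^{2/(a+1)}$ |

In each row the second term of Eq. (10) is $O(\Psi)$, so the last column covers collective measurements as well.

## III. Encodings that Saturate the Limit

The square-root gain in Eq. (11) comes from the input dependence of sampling noise. Let the input consist of independent uniform signs $s_i$ and independent uniform variables $w_k\in[-1,1]$. Consider outcomes $(i,k,a,b)$, with $a,b=\pm1$, of probability

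$$x_{ikab}=\frac{p_iq_k}{4}\left[1+(1-\epsilon_k)as_i+\epsilon_kbw_k\right].\tag{14}$$

Here $0\le\epsilon_k\le1$, $\sum_kq_k=1$ and $P=\sum_ip_i\le1$. A null outcome takes the remaining probability.

For a linear estimator, the signal-to-noise ratio of $w_k$ is proportional to $\epsilon_k^2$. A nonlinear estimator can first learn $s_i$ and then retain only the *dark* outcomes, those with $a=-s_i$. These occur at a rate proportional to $\epsilon_k$, and on them $b$ has mean exactly $w_k$. Well-resolved eigentasks thus indicate where poorly resolved ones can be read without background.

A related effect is known in density estimation. Birgé [13] showed that Hellinger rates for smooth densities change when the densities may vanish.

## IV. Discussion

The spectrum behind Eq. (1) also sets a tight limit when the measurement and the estimator are unrestricted. A spectrum obtained with a fixed POVM bounds the performance of any classical network trained on the same shots. Equation (1) itself is not such a bound, since it can be exceeded by a factor of order $\sqrt{S/C_T}$.

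Tightness here refers to the best encoding in $\mathcal E(\beta)$, and a particular device may fall below $\Psi$. We have not determined the collective analogue of $c_*$. For collective readouts with $\mathcal C(1)<1$, our bounds can differ by a factor of order $\ln(2S/C)$.

## Appendix A: Table of Symbols

| Symbol | Meaning |
|---|---|
| $S$, $S_*$ | Actual and effective numbers of shots |
| $\alpha_k$ | $1/(1+\beta_k^2)$ |
| $\mathcal C(t)$, $C$ | Linear capacity without the constant task, at $t$ and at $S$ shots |
| $C_B$ | Binary-task capacity |
| $\Vert X\Vert^2$ | $\sum_k(\operatorname{Tr}XO_k)^2$, for Hermitian $X$ |
| $X_+$ | Positive part of $X$ |
| $D(\rho\Vert\tau)$ | $\operatorname{Tr}\rho(\ln\rho-\ln\tau)$ |
| $g(x)$ | The increasing function $\ln(1+x)+x\ln(1+1/x)$, with $g(0)=0$ |

## Appendix B: Linear readouts and basic inequalities

Expanding $A$ in the basis $O_k$ gives

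$$|\operatorname{Tr}XA|\le\|X\|\sqrt{\operatorname{Tr}\bar\rho A^2}.\tag{B1}$$

For a POVM $\{M_y\}$, put $\bar x_y=\operatorname{Tr}\bar\rho M_y$ and $A=\sum_yW_yM_y$. Then $A^2\le\sum_yW_y^2M_y$, because the difference is $\sum_y(W_y-A)M_y(W_y-A)$. Taking $W_y=\operatorname{Tr}XM_y/\bar x_y$ in Eq. (B1) yields the Braunstein–Caves inequality [14],

$$\sum_y(\operatorname{Tr}XM_y)^2/\bar x_y\le\|X\|^2.\tag{B2}$$

The linear estimator with weights $W_y$ has mean squared error

$$\mathbb E(f-\operatorname{Tr}\rho A)^2+\frac1S\Big(\sum_yW_y^2\bar x_y-G(A,A)\Big)\ge\mathbb E(f-\operatorname{Tr}\rho A)^2+\frac{V(A,A)}S.$$

Equality holds for the spectral measurement of $A$. For $A=\sum_kc_kO_k$, the right side equals

$$1-2\sum_kc_k\sqrt{\alpha_k}\,\mathbb E[fy^{(k)}]+\sum_kc_k^2\Big(\alpha_k+\frac{1-\alpha_k}S\Big).$$

Minimizing over each $c_k$ proves Eq. (3).

For an unbiased binary $f$, Pinsker's inequality gives $C_Y[f]\le2I(f;Y)$. Independence gives $\sum_jI(f_j;Y)\le I(u;Y)$. This proves Eq. (5).

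## Appendix C: Upper bounds

From now on $\alpha_k$ refers to the prescribed spectrum, with $\alpha_k=0$ for $k>r$. For an encoding in $\mathcal E(\beta)$, the coordinates $z_k=\operatorname{Tr}\rho O_k$, $k\ge1$, satisfy $\mathbb Ez_k=0$ and $\mathbb Ez_k^2\le\alpha_k$. Coordinates beyond the dimension of the operator space are set to zero.

The strategy is the standard one of revealing an approximation to the state and bounding the remaining information [9, 10].

### 1. Elementary estimates

For $t\ge1$,

$$\tfrac12\min\{1,t\alpha_k\}\le\frac{t\alpha_k}{1+t\alpha_k}\le\frac1{1+\beta_k^2/t}\le\min\{1,t\alpha_k\}.\tag{C1}$$

In particular, $C\le S\,\mathcal C(1)$. If $C\le S$, then $C\le\kappa S$. Since $t\,\mathcal C(t)$ increases continuously to infinity, Eq. (7) has a unique solution, and $S_*\ge S$. In this case write

$$n=\mathcal C(S_*),\qquad R=\frac{S_*}S=\frac{\kappa S}n\ge1,\qquad\nu_k=\min\{1,S_*\alpha_k\},$$

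and let $L_k$ be the $k$th summand of $\Psi$. We have $n\ge C\ge\kappa$, so $S_*\le S^2$.

Equation (C1) gives $n\le\sum_k\nu_k\le2n$. Also $\nu_k\ln2\le L_k\le\nu_k\log_2(1+R^2)\le2R\nu_k$. Hence

$$n\ln2\le\Psi\le4\kappa S.\tag{C2}$$

### 2. An inexpensive approximation of the state

Fix an integer $m\ge0$ and a real $t\ge0$, and put

$$\epsilon=\frac mS,\qquad\Delta=\sum_{k>m}\frac{\alpha_k}{1+t\alpha_k},\qquad\Gamma=\frac12\sum_{k>m}\ln(1+t\alpha_k).$$

From $u$ and independent randomness we construct a variable $Z$ and a random state $\xi$ with the following property. For $\rho'=(\rho+\epsilon\xi)/(1+\epsilon)$ and $\hat\rho=\mathbb E[\rho'|Z]$,

$$\mathbb E\|\rho'-\hat\rho\|^2\le\Delta,\qquad I(u;Z)\le\Gamma+2Sg(\epsilon).\tag{C3}$$

First let $Z_1=(\sqrt t\,z_k+N_k)_{k>m}$, with independent standard Gaussians $N_k$. The Gaussian channel bound gives $I(u;Z_1)\le\Gamma$. Put $\rho_1=\mathbb E[\rho|Z_1]$ and $|X|^2=\sum_{k>m}(\operatorname{Tr}XO_k)^2$. Comparison with the best linear estimate of each $z_k$ gives $\mathbb E|\rho-\rho_1|^2\le\Delta$. If $m=0$, take $Z=Z_1$ and $\xi=\rho$.

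For $m\ge1$, we smooth the first $m$ coordinates with a rescaled copy of their feasible set. This adapts a volume argument for universal portfolios [15]. Condition on $Z_1$, let $\Pi X=(\operatorname{Tr}XO_k)_{1\le k\le m}$, and define

$$\mathcal A=\{\text{states }\sigma:|\sigma-\rho_1|\le\sqrt\Delta\},\qquad\mathcal K=\Pi(\mathcal A-\rho_1).$$

The set $\mathcal K$ is compact and convex and contains $0$. Let $d\le m$ be its dimension and $\gamma(v)=\inf\{\lambda>0:v\in\lambda\mathcal K\}$ its gauge. Volumes are taken in its span.

Put $v=\Pi(\rho-\rho_1)$ and $\lambda=\max\{1,|\rho-\rho_1|/\sqrt\Delta\}$, with $\lambda=1$ if $\Delta=0$. Then $\rho_1+(\rho-\rho_1)/\lambda\in\mathcal A$, so $\gamma(v)\le\lambda$. Averaging over $u$ and $Z_1$ gives $\mathbb E\gamma(v)\le2$.

Draw $w$ uniformly from $\mathcal K$. Let $\xi\in\mathcal A$ be the solution of $\Pi(\xi-\rho_1)=w$ with least Hilbert–Schmidt norm. Set $Z_2=v+\epsilon w$ and $Z=(Z_1,Z_2)$. Then $Z$ determines $\Pi\rho'$, and convexity gives $\mathbb E|\rho'-\rho_1|^2\le\Delta$. This proves the first part of Eq. (C3).

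If $d=0$, $Z_2$ carries no information. Otherwise, let $\mu=\mathbb E[\gamma(v)|Z_1]$ and $\theta=d/(\mu+\epsilon)$. Bound the differential entropy of $Z_2$ by its cross entropy with the probability density $\theta^de^{-\theta\gamma(z)}/(d!\operatorname{vol}\mathcal K)$. We have $\gamma(Z_2)\le\gamma(v)+\epsilon$, and the entropy of $Z_2$ given $u$ is $\ln(\epsilon^d\operatorname{vol}\mathcal K)$. The conditional information is therefore at most

$$\ln(d!\,e^d/d^d)+d\ln(1+\mu/\epsilon).$$

The first term is at most $1+\frac12\ln m\le2\ln(1+m)\le2S\ln(1+\epsilon)$. By Jensen's inequality, the second averages to at most $m\ln(1+2/\epsilon)\le2m\ln(1+1/\epsilon)$. These add up to $2Sg(\epsilon)$, which proves Eq. (C3).

### 3. Collective readouts

Given $u$, the record $Y$ is independent of $(Z,\xi)$. Monotonicity and additivity of the relative entropy give, for any state $\sigma_Z$ determined by $Z$,

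$$I(u;Y)\le I(u;Z)+I(u;Y|Z)\le I(u;Z)+S\,\mathbb ED(\rho\|\sigma_Z).\tag{C4}$$

We use Frenkel's integral formula [16]. After a change of variable, it states that for matrices $\rho\ge0$ and $\tau>0$,

$$D(\rho\|\tau)=\operatorname{Tr}(\rho-\tau)+\int_0^1\operatorname{Tr}(s\tau-\rho)_+\frac{ds}s+\int_1^\infty\operatorname{Tr}(\rho-s\tau)_+\frac{ds}s.\tag{C5}$$

The first integrand equals $\operatorname{Tr}(\tau-\rho/s)_+$, which is nondecreasing in $s$. The first two terms therefore sum to at most $\operatorname{Tr}(\rho-\tau)_+$.

Take $\tau=(1+\epsilon)(\hat\rho+\eta\bar\rho)$ with $\eta>0$, and let $\delta=\|\rho'-\hat\rho\|$. Let $Q$ be a projector and $b=\operatorname{Tr}Q\bar\rho$. For $s\ge1$, the inequality $\rho\le(1+\epsilon)\rho'$ and Eq. (B1) give

$$\operatorname{Tr}Q(\rho-s\tau)\le(1+\epsilon)(\delta\sqrt b-s\eta b)\le\frac as,\qquad a=\frac{(1+\epsilon)\delta^2}{4\eta}.$$

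Thus $\operatorname{Tr}(\rho-s\tau)_+\le\min\{1,a/s\}$. By Eq. (C5), $D(\rho\|\tau)$ is at most $2a$ for $a\le1$ and at most $2+\ln a$ for $a>1$. In both cases it is at most $3\ln(1+a)$.

Choose $\sigma_Z=\tau/\operatorname{Tr}\tau$ and $\eta=\sqrt\Delta/2$, or let $\eta\to0$ if $\Delta=0$. Jensen's inequality gives

$$\mathbb ED(\rho\|\sigma_Z)\le4\ln(1+\epsilon)+4\ln(1+\sqrt\Delta/2).$$

Consequently,

$$I(u;Y)\le\Gamma+6Sg(m/S)+4S\ln(1+\sqrt\Delta/2).\tag{C6}$$

*Equation (11) and the case $C>S$.* Take $t=0$ and $m=\#\{k\ge1:\alpha_k\ge1/S\}$. By Eq. (C1), $m\le2C$ and $\Delta\le2C/S$. Since $g(x)\lesssim\ln(1+\sqrt x)$, Eq. (11) follows. For $C>S$ it implies $I(u;Y)\lesssim\Psi$.

*The case $C\le S$ and $\kappa=1$.* Take $t=S_*$ and $m=\#\{k\ge1:S_*\alpha_k\ge R^2\}\le2n$. Then $\Gamma\le\Psi/2$ and $m\ln R\le\Psi$. Since $S=Rn$,

$$Sg(m/S)\le m+m\ln R+m\ln(1+n/m)\le\Psi+3n.$$

Moreover $\Delta\le n/S_*=R^{-2}$, so the last term of Eq. (C6) is at most $2n$. Equation (C2) now gives $I(u;Y)\lesssim\Psi$.

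### 4. Single-copy readouts

Consider shot $j$ and condition on $H=(Z,Y_1,\ldots,Y_{j-1})$, which determines its POVM $\{M_y\}$. Let $Y'$ be the outcome of this POVM on $\rho'$.

We can generate $Y'$ with an independent coin that selects $\rho$ with probability $1/(1+\epsilon)$ and $\xi$ otherwise. Conditioning on the coin increases the information by at most its entropy, which is $g(\epsilon)/(1+\epsilon)$. Hence

$$I(u;Y_j|H)\le(1+\epsilon)I(u,\xi;Y'|H)+g(\epsilon).$$

Let $\ell_y=\operatorname{Tr}\rho'M_y/\bar x_y$ have conditional mean $\mu_y$ and conditional variance $v_y$ given $H$. Jensen's inequality, applied to the conditional law reweighted by $\ell_y/\mu_y$, gives

$$I(u,\xi;Y'|H)=\mathbb E\sum_y\bar x_y\ell_y\ln\frac{\ell_y}{\mu_y}\le\mathbb E\sum_y\bar x_y\mu_y\ln\Big(1+\frac{v_y}{\mu_y^2}\Big).\tag{C7}$$

Because $H$ determines $\hat\rho$, Eqs. (B2) and (C3) give $\mathbb E\sum_y\bar x_yv_y\le\Delta$. Also $\mu\ln(1+v/\mu^2)\le c_*\sqrt v$. Applying Cauchy–Schwarz and summing over shots yields

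$$I(u;Y)\le\Gamma+3Sg(m/S)+c_*(S+m)\sqrt\Delta.\tag{C8}$$

*Upper bound in Eq. (12).* Put $x=C/S$, $t=0$ and $m=\#\{k\ge1:S\alpha_k>x^{1/4}\}$. For $x\le1$, Eq. (C1) gives $m/S\le2x^{3/4}$ and $\Delta\le(1+x^{1/4})x$. Since $g(2x^{3/4})=o(\sqrt x)$, Eq. (C8) gives the claim.

*The case $\kappa<1$.* Take $m=0$ and $t=S_*$, so that $\rho'=\rho$. Treating $\mu\ge1/2$ and $\mu<1/2$ separately shows that

$$\mu\ln(1+v/\mu^2)\le2v+2|1-\mu|\sqrt v.$$

By Eq. (B2), $\mathbb E\sum_y\bar x_y(1-\mu_y)^2\le\mathbb E\|\rho-\bar\rho\|^2\le\kappa$. As $\Delta\le\kappa$, Eq. (C7) is at most $4\sqrt{\kappa\Delta}$.

Now $\Delta\le n/S_*$, and $\ln(1+S_*\alpha_k)\le L_k+S_*\alpha_k/R^2$. Together with $\sum_{k\ge1}\alpha_k=\kappa$ and Eq. (7), these give

$$S\sqrt{\kappa\Delta}\le n,\qquad2\Gamma\le\Psi+n.\tag{C9}$$

Therefore $I(u;Y)\le\Gamma+4n\lesssim\Psi$.

### 5. Collective readouts with $\kappa<1$

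Keep $m=0$ and $t=S_*$. Define a Hermitian $\Lambda$ by $\hat\rho-\bar\rho=\frac12(\Lambda\bar\rho+\bar\rho\Lambda)$, and put $\omega=\frac12\Lambda\bar\rho\Lambda$. Then

$$\hat\rho+\omega=\tfrac12\bar\rho+\tfrac12(\mathbb 1+\Lambda)\bar\rho(\mathbb 1+\Lambda)\ge\tfrac12\bar\rho,\qquad\mathbb E\operatorname{Tr}\omega=\tfrac12\mathbb E\|\hat\rho-\bar\rho\|^2\le\frac\kappa2.$$

With $\delta=\|\rho-\hat\rho\|$, Eq. (B1) gives, for every projector $Q$,

$$|\operatorname{Tr}Q(\rho-\hat\rho)|\le\delta\sqrt{2\operatorname{Tr}Q\hat\rho}+\delta\sqrt{2\operatorname{Tr}Q\omega}.$$

For $0\le a\le1$ and $x>0$,

$$\delta\sqrt{2a}-xa\le\min\Big\{\sqrt2\,\delta,\frac{\delta^2}{2x}\Big\}\le\phi(x):=\frac{2\delta^2}{x+\delta}.$$

Hence $\tau=\hat\rho+\eta\omega$ satisfies

$$\operatorname{Tr}(\rho-s\tau)_+\le\phi(s-1)+\frac{\delta^2}{2s\eta}\qquad(s>1),$$

$$\operatorname{Tr}(s\tau-\rho)_+\le\phi(1-s)+\frac{\delta^2}{2\eta}+2\eta\operatorname{Tr}\omega\qquad(s<1).$$

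Since $\ln\operatorname{Tr}\tau\le\operatorname{Tr}\tau-1$, the divergence $D(\rho\|\tau/\operatorname{Tr}\tau)$ is at most the sum of the two integrals in Eq. (C5). By monotonicity of its integrand, the first integral is at most twice its part over $[1/2,1]$. Integrating gives

$$D(\rho\|\tau/\operatorname{Tr}\tau)\lesssim\delta^2\big[1+\ln(1+\delta^{-2})\big]+\delta^2/\eta+\eta\operatorname{Tr}\omega.$$

The first term is concave and increasing in $\delta^2$, and $\mathbb E\delta^2\le\Delta\le C/S$. Choose $\eta=\sqrt{\Delta/\kappa}$. Equations (C2), (C4) and (C9) then give Eq. (10).

## Appendix D: Lower bounds

Except in part 5, the encodings below are diagonal and are measured in their common eigenbasis. Their nontrivial values of $\alpha$ are the nonzero eigenvalues of the covariance matrix of $x_y(u)/\sqrt{\bar x_y}$. Such an encoding lies in $\mathcal E(\beta)$ if these eigenvalues are bounded by prescribed $\alpha_k$ with distinct indices $k\ge1$. Unused probability goes to a null outcome.

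### 1. Registers

Let the input consist of independent uniform strings $U_j$ of $b$ bits. A shot returns $(j,U_j)$ with probability $q_j\le1/S$. Register $j$ contributes $2^b-1$ eigenvalues equal to $q_j$. Each of its bits has capacity $1-(1-q_j)^S\ge Sq_j/2$.

Put $a_k=\min\{\alpha_k,1/S\}$, so that $\sum_{k\ge1}a_k\ge C/S$. Take $b=1$ and $q_k=a_k$, rescaled to sum to one if the sum exceeds one. This gives

$$C_B\ge\tfrac12\min\{S,C\}.\tag{D1}$$

By Eqs. (8) and (C2), this proves the lower bound in Eq. (9) whenever $\kappa S/4\le C\le4S$.

If $C>4S$, choose $N=2^b\in(C/4S,C/2S]$ and $q_j=a_{jN}$. Monotonicity gives $N\sum_jq_j\ge C/S-N\ge N$, so the $q_j$ can be scaled down to sum to one. The eigenvalues of register $j$ are bounded by those with indices $(j-1)N+1,\ldots,jN$. We obtain $C_B\ge bS/2\gtrsim\Psi$.

### 2. Digits of a biased coin

Let $w$ be uniform on $[-1,1]$. The binary digits of $(1+w)/2$, written as signs, are independent unbiased tasks. Suppose we observe $N$ independent signs of mean $w$.

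If $N\ge1$, the first observation has correlation $1/2$ with the first digit, whose capacity is therefore at least $1/4$. If $N\ge2^{2j+9}$, guess digit $j$ from the empirical frequency. An error requires one of two events:

- $(1+w)/2$ lies within $2^{-j-4}$ of a multiple of $2^{-j}$;
- the frequency deviates from its mean by at least $2^{-j-4}$.

Each has probability at most $1/8$, the second by Chebyshev's inequality. So digit $j$ has capacity at least $1/4$, and the capacities of all digits sum to $\gtrsim\ln(1+N)$.

If $N$ is binomial with mean $\lambda$ and independent of $w$, it follows that

$$\sum_jC_Y[\text{digit }j]\gtrsim\ln(1+\lambda).\tag{D2}$$

Here we use $\Pr(N\ge1)\ge1-e^{-\lambda}$ for $\lambda\le8$, and $\Pr(N\ge\lambda/2)\ge1/2$ for $\lambda>8$.

### 3. Dark outcomes

It remains to treat $C<\kappa S/4$, which forces $S>4$. Call an index $k\ge1$ *resolved* if $\alpha_k\ge1/S$. By Eq. (C1), the unresolved $\alpha_k$ sum to at most $2C/S<\kappa/2$. The resolved ones therefore sum to at least $\kappa/2$, and there are at most $2n$ of them.

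Since $L_k$ is nonincreasing, $\Psi\le L_1+2\sum_{k\text{ even}}L_k$. It suffices to attain each of the two terms with some encoding.

For the first term, $\alpha_1\ge\kappa/(4n)$ gives $R\le4S\alpha_1$. Let a shot return a sign of mean $w$ with probability $\alpha_1$. The only eigenvalue is $\alpha_1/3$, and Eq. (D2) gives $C_B\gtrsim\ln(1+S\alpha_1)\gtrsim L_1$.

For the second term, use Eq. (14). Let $i$ range over the longest initial run of odd resolved indices with $\sum_i\alpha_i\le1$, and set $p_i=\alpha_i$. The odd resolved indices carry at least $\kappa/4$ in total, and a run that stops early has sum above $1/2$. Thus $\kappa/4\le P\le\kappa$. For even $k$ with $2\le k\le r$, set

$$q_k=\frac{\nu_k}{4n},\qquad\epsilon_k=\min\Big\{1,\sqrt{\frac{\alpha_k}{\kappa q_k}}\Big\}.$$

Add an index $k=0$ with $\epsilon_0=0$ and $q_0=1-\sum_{k\ge2}q_k\ge1/2$.

In the vector $x/\sqrt{\bar x}$, the independent variables $s_i$ and $w_k$ multiply mutually orthogonal vectors. The corresponding eigenvalues are at most $p_i=\alpha_i$ and $Pq_k\epsilon_k^2\le\alpha_k$. The encoding therefore lies in $\mathcal E(\beta)$.

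An outcome with indices $(i,0)$ reveals $s_i$ exactly. Among the first $\lfloor S/2\rfloor$ shots, one occurs with probability at least $1-e^{-1/6}>1/7$. Let $P'\le P$ be the total weight $p_i$ of the revealed signs. It is independent of the input, and $\mathbb EP'\ge P/7$ implies $\Pr(P'\ge P/14)\ge1/14$.

Condition on a revealed set with $P'\ge P/14$. From the remaining shots, keep those with a revealed $i$ and with $a=-s_i$. For every input, a shot is kept and has index $k$ with probability $P'q_k\epsilon_k/2$. The corresponding values of $b$ are independent signs of mean $w_k$. Their expected number is at least a constant times

$$\kappa Sq_k\epsilon_k=\min\Big\{\frac{R\nu_k}4,\frac{\sqrt{S_*\alpha_k\nu_k}}2\Big\}.$$

This is at least $S_*\alpha_k/4$ if $S_*\alpha_k\le1$, and at least $\frac14\min\{R,\sqrt{S_*\alpha_k}\}$ otherwise. In both cases Eq. (D2) shows that the digits of $w_k$ contribute $\gtrsim L_k$. Summing over even $k$ completes the proof of Eq. (9).

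### 4. Sharpness of Eqs. (11) and (12)

For Eq. (11), fix a budget $C_0\ge2$. Take $\alpha_1=1$ and $r-1$ further values $(C_0-1)/[S(r-1)]$, with $r$ large. Then $\mathcal C(S)\le C_0$, and $\mathcal C(t)\to1+t(C_0-1)/S$ uniformly on $[1,S^2]$. If $C_0>S$, then $\Psi\to S\ln(1+C_0/S)$. If $C_0\le S$, then $n\ge S_*C_0/(4S)=SC_0/(4n)$, so $\Psi\gtrsim\sqrt{SC_0}$. Equation (9) gives the claim in both cases.

For Eq. (12), let $J=\lceil\sqrt C\rceil$ and fix a rational $p\in(0,1)$. The input is a uniform $s\in\{1,\ldots,J\}$ together with an independent uniform subset $A\subset\{1,\ldots,M\}$ of size $pM$. A shot returns a pair $(a,k)$:

- with probability $1-\epsilon$, $a=s$ and $k$ is uniform on $\{1,\ldots,M\}$;
- with probability $\epsilon$, $a$ is uniform and $k$ is uniform on $A$.

Then

$$x_{ak}/\bar x_{ak}=1+(1-\epsilon)(J\mathbf 1_{a=s}-1)+\epsilon(\mathbf 1_{k\in A}/p-1).$$

The covariance splits into a part of rank $J-1$ and an orthogonal part of trace $\epsilon^2(1-p)/p$. So $C_T-1\le C$ if we choose $\epsilon^2=(C-J)p/[S(1-p)]$.

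Given $s$, the shots with $a\ne s$ provide independent uniform samples from $A$. Their number is independent of $A$ and has mean $S\epsilon(1-1/J)$. Any $j$ such samples have entropy $j\ln(pM)$ given $A$. As $M\to\infty$ they are distinct with probability $1-O(1/M)$, so by symmetry their unconditional entropy is $j\ln M-o(1)$. Therefore

$$\sup I(u;Y)\ge\liminf_{M\to\infty}I(A;Y|s)\ge\Big(1-\frac1J\Big)\sqrt{S(C-J)}\,\sqrt{\frac p{1-p}}\,\ln\frac1p.$$

With $x=(1-p)/p$, the last two factors equal $\ln(1+x)/\sqrt x$. Optimizing over $p$ proves Eq. (12).

### 5. Necessity of the second term in Eq. (10)

This example uses the gap between single-copy and many-copy measured relative entropy [17]. Let a qubit be prepared in $|\psi\rangle=\sqrt{1-a}\,|0\rangle+\sqrt a\,|1\rangle$ with probability $q$, and in $\sigma=\operatorname{diag}(1-a,a)$ otherwise. As $q\to0$, the only nontrivial eigenvalue satisfies $\alpha_1/q\to4a(1-a)$. Equation (C2) gives $\limsup\Psi/q\le16Sa$.

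Measure the $S$ copies in a basis containing the symmetric Dicke states. The Dicke state with $j$ excitations has probability $\binom Sja^j(1-a)^{S-j}$ under $\psi^{\otimes S}$, and $a^j(1-a)^{S-j}$ under $\sigma^{\otimes S}$. Hence

$$\liminf_{q\to0}\frac{I(u;Y)}q\ge\mathbb E_{j\sim{\rm Bin}(S,a)}\ln\binom Sj\ge Sa\ln\frac1a-\ln(S+1).$$

Taking $a$ small and then $S$ large shows that $I(u;Y)/\Psi$ is unbounded.

## Appendix E: Capacity summed over a complete basis

The sum in Eq. (13) is the squared Hilbert–Schmidt norm of the contraction $f\mapsto\mathbb E[f|Y]$, so it is at most the rank of that map. Every likelihood $\Pr(y|u)$ is a polynomial of degree at most $S$ in $z_1,\ldots,z_r$. The rank is therefore at most $\binom{S+r}r$.

Conversely, Parseval's identity and Jensen's inequality give

$$\sum_\ell C_Y[f_\ell]=\sum_y\frac{\mathbb E\Pr(y|u)^2}{\Pr(y)}\ge e^{I(u;Y)}.\tag{E1}$$

Apply Eq. (9) to the spectrum consisting of $r-1$ zeros, for which $\Psi\asymp\ln\binom{S+r}r$. It supplies a diagonal encoding $x(u)$ of affine dimension at most $r-1$ with $I(u;Y)\gtrsim\ln\binom{S+r}r$.

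Form a new encoding that uses this one with probability $\epsilon^{3/2}$. Otherwise it uses one extra input, whose outcome distribution is $(1-\epsilon)e_0+\epsilon\bar x$. Here $e_0$ is the point mass on a new outcome $0$.

The new encoding has at most $r$ nontrivial eigenvalues. Their sum is $\sum_y\operatorname{Var}(x_y)/\mathbb Ex_y=O(\epsilon^{1/2})$, so it lies in $\mathcal E(\beta)$ for small $\epsilon$. The extra input produces a record without the outcome $0$ with probability $\epsilon^S=o(\epsilon^{3/2})$, because $S\ge2$. As $\epsilon\to0$, the terms of Eq. (E1) for such records therefore converge to those of the original encoding. This proves Eq. (13).
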